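# The Limits of Pooling and Sampling: Tight Bounds for Electrical Flow Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becchetti, Bonifaci and Natale analyzed two decentralized ways of computing electrical potentials: Jacobi's method and a diffusion of random-walking tokens. Both are anonymous, linear and time-invariant, and both have nonnegative coefficients. We determine how much faster such dynamics can be made, if they must converge to the exact potentials.

On $n$-node networks with weights in $[1,W]$, the best worst-case relaxation time of a broadcast rule of this kind with at most $n/4$ registers per node is $(1+o(1))Wn^3/54$. This holds even if the nodes know $n$, and Jacobi's method with self-loops attains it. If the size is unknown and the sink only absorbs, token diffusion is nearly optimal on each slowly converging unweighted network of minimum degree at least three, against rules with any amount of memory.

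With negative coefficients, two registers and no global knowledge give relaxation time $O(n^2+nW)$. On unweighted networks this is optimal among linear time-invariant broadcast rules with finite memory that do not know $n$.

## 1 Introduction

Electrical flows are a building block of many network algorithms, and some organisms appear to compute them without central control. With this motivation, Becchetti, Bonifaci and Natale [4] studied two elementary dynamics for the potentials of a network. In *Jacobi's method*, each node repeatedly pools the estimates of its neighbours. In *token diffusion*, random walkers are injected at the source and absorbed at the sink, and each node counts the walkers it holds. The convergence bounds in [4] depend on conductance and edge expansion. On an unweighted network, both dynamics can need order $n^3$ rounds.

For the simpler task of averaging, the cubic cost is avoidable. Metropolis weights bring it down to $n^2$ [13, 14], and walkers with internal state can be faster still [6, 7]. Neither remedy applies directly here, because changing the walk changes the potentials. An agent with several registers might, however, run a faster walk and compensate for the difference. This raises two questions.

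- **(Q1)** Can more memory or more knowledge speed up pooling and sampling, if all coefficients remain nonnegative?
- **(Q2)** How much is gained when agents may also subtract?

### 1.1 Our contribution

We study *linear rules*, in which anonymous nodes broadcast their registers and update them with fixed, locally determined coefficients. A rule is *positive* if its coefficients are nonnegative. Its *relaxation time* is the asymptotic number of rounds needed to reduce the error by a factor $e$. Section 2 gives the definitions. All rules below are required to converge to the exact potential differences.

Our answer to (Q1) is negative, in two senses.

1. **In the worst case, not even the leading constant of Jacobi's method can be improved** (Theorem 3.4). Every positive rule with at most $n/4$ registers has relaxation time at least $(1-o(1))Wn^3/54$ on a barbell with weights in $[1,W]$. The rule may be designed for the given $n$ and $W$. Jacobi's method with self-loops matches this bound on all such networks.

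2. **Token diffusion is nearly optimal network by network** (Theorem 4.2). Suppose that the sink only absorbs and that the rule must work on weighted networks of every size. Take any unweighted network of minimum degree $d\ge3$, and let $\tau_0$ be the relaxation time of token diffusion on it. Then a positive rule has relaxation time at least $(1-2/d)\tau_0-\sqrt{2\tau_0}$, however much memory it uses.

For (Q2), the gain on unweighted networks is a factor of order $n$.

3. A two-register rule, in which each node sets its momentum from its own volume, has relaxation time $O(n^2+nW)$ for weights in $[1,W]$ (Theorem 5.1). It needs no global parameter and has the same message cost per round as Jacobi's method.

4. Every linear rule with finitely many registers that does not depend on $n$ has relaxation time $\Omega(n^2)$ on some unweighted networks (Theorem 5.2).

The first result rests on a rigidity phenomenon. We rewire the barbell in ways that no node can detect. Correctness on all the rewirings determines, through polynomial interpolation, how many steps the rule's signals make inside the cliques. The resulting distribution is that of the simple random walk.

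### 1.2 Related work

**Distributed Laplacian solvers.** Gillani and Bagchi [9] gave a queue-based token solver whose round complexity involves the hitting time. General CONGEST algorithms are much faster: Forster et al. [8] nearly match their own lower bound of $\tilde\Omega(\sqrt n+\mathrm{diam})$. Our lower bounds concern elementary dynamics and do not apply to such algorithms.

**Lower bounds for iterations.** Varga's comparison theorem [17] shows that Jacobi's splitting is the best regular splitting with a diagonal preconditioner. It does not cover additional registers. Olshevsky and Tsitsiklis [15] proved an $\Omega(n^2)$ bound for smooth averaging rules with one register. Arjevani and Shamir [3] showed that time-invariant first-order methods cannot be accelerated without knowing the strong convexity parameter. Theorem 5.2 is a network counterpart of their result, in which coefficients may depend on the surroundings of each node. We know of no earlier cubic lower bound that allows memory.

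**Anonymous networks and covers.** Indistinguishability of covering graphs goes back to Angluin [2], and our rewirings are 2-lifts in the sense of Bilu and Linial [5]. The tree in Section 4 is the computation tree of Gaussian belief propagation [11, 18], which Rebeschini and Tatikonda [16] used to analyze a Laplacian solver. The sharp upper bound in Theorem 3.4 relies on Aksoy, Chung, Tait and Tobin [1].

**Momentum.** Our two-register rule is a variant of Nesterov's method [12]. Second-order diffusion [10] and Olshevsky's consensus protocol [14] tune the momentum to a global quantity, such as a spectral gap or a bound on $n$. Our rule uses a different, locally known value at each node.

### 1.3 Outline

Section 2 defines the model. Section 3 proves the worst-case bound for positive rules, and Section 4 the bound for individual networks. Section 5 treats rules that subtract, and Section 6 lists open questions.

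## 2 Preliminaries on networks and linear rules

A *network* is a connected simple graph on $n$ nodes, with positive edge weights $w_{uv}$ and a distinguished sink. We write $\mathrm{vol}(u)=\sum_v w_{uv}$. The adjacency matrix is $A$, the diagonal matrix of volumes is $D$, and $L=D-A$. Given a source, let $b=\chi_{\rm source}-\chi_{\rm sink}$. The *potentials* $p$ solve $Lp=b$ with $p_{\rm sink}=0$.

Underlining a matrix or vector removes the sink's coordinates. Let $\underline\rho$ be the spectral radius of $\underline P=\underline D^{-1}\underline A$, and let $\underline\lambda=1-\underline\rho$, so that $\underline L\succeq\underline\lambda\,\underline D$.

**Fact 2.1** ([4, Section 4]). *We have $\underline p=\sum_{j\ge0}\underline P^{\,j}\underline D^{-1}\underline b$. The expected estimate of token diffusion after $t$ rounds is the sum $p^{(t)}$ of the first $t$ terms.*

Anonymous nodes can learn about their surroundings by colour refinement. The $0$-type of a node says whether it is the sink. Its $(i+1)$-type consists of its $i$-type and the multiset of pairs $(w_{uv},\ i\text{-type of }v)$ over its neighbours $v$.

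**Definition 2.2.** A *linear rule* with $k$ registers and radius $r$ keeps a vector $x_u(t)\in\mathbb R^k$ at each node and outputs an estimate $y_u(t)$, where

$$x_u(0)=0,\qquad x_u(t+1)=S_ux_u(t)+\sum_{v\sim u}M_{uv}x_v(t)+B_ub_u,\qquad y_u(t)=C_ux_u(t).$$

The matrix $S_u$, the column $B_u$ and the row $C_u$ are arbitrary functions of the $r$-type of $u$. The matrix $M_{uv}$ is an arbitrary function of $w_{uv}$ and the $r$-types of $u$ and $v$. The rule is *positive* if all their entries are nonnegative.

The position of the source enters only through $b$. Jacobi's method is the positive rule with $k=1$, $S_u=0$, $M_{uv}=w_{uv}/\mathrm{vol}(u)$, $B_u=1/\mathrm{vol}(u)$ and $C_u=1$. Token diffusion is, in expectation, the same rule with the sink's register held at zero. More generally, positive rules describe opinion pooling with memory. They also describe the expected counts of independent tokens that have $k$ internal states and may split or die.

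Since potentials matter only up to a constant, we define

$$\mathrm{err}(t)=\max_{\text{source},\,u,\,v}\big|\,y_u(t)-y_v(t)-(p_u-p_v)\,\big|.$$

A rule is *correct* on a network if $\mathrm{err}(t)\to0$. Its *relaxation time* $\tau$ on that network is defined by $e^{-1/\tau}=\limsup_t\mathrm{err}(t)^{1/t}$. By Fact 2.1, token diffusion has relaxation time $\tau_0=1/\ln(1/\underline\rho)$.

## 3 Jacobi's method is optimal in the worst case

### 3.1 Twisted barbells

Fix an even integer $h\ge2$, an integer $\ell\ge1$ and a weight $W\ge1$. Take a set $X$ of $h$ nodes and one more node $a$, and join every pair in $X\cup\{a\}$ by an edge of weight $W$. Join $a$ to the sink by a path of $\ell$ unit edges. Add a second copy of this graph that shares only the sink, and write $u'$ for the copy of $u$.

The result is the barbell $\mathcal B_0$, with $2(h+\ell)+1$ nodes. To obtain an even number of nodes, we may attach a leaf to the sink by a unit edge.

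For $0\le j\le h-1$, choose a $j$-regular graph on $X$, which exists because $h$ is even. For each of its edges $\{u,v\}$, replace the edges $uv$ and $u'v'$ by the *twisted* edges $uv'$ and $u'v$, of the same weight. Call the resulting network $\mathcal B_j$. The map $u\leftrightarrow u'$ is an automorphism of every $\mathcal B_j$.

Throughout this section the source is $a$, and

$$\xi_j=1-\frac{2j}{h-1},\qquad \beta=Wh\ell,\qquad \alpha=(h-1)(1+\beta),\qquad \theta=\frac{\alpha}{\alpha+1}.$$

**Lemma 3.1.** *On $\mathcal B_j$ we have $p_a-p_{a'}=f(\xi_j)$, where*

$$f(\xi)=\frac{\ell}{1+\beta}\left(1+\beta\,\frac{1-\theta}{1-\theta\xi}\right).$$

*Proof.* The vector $\pi_u=p_u-p_{u'}$ is the unique solution of $L\pi=\chi_a-\chi_{a'}$ that vanishes at the sink. We look for a solution with $\pi_{u'}=-\pi_u$ that is linear along the path and equal to a constant $\pi_X$ on $X$. Kirchhoff's equations at $X$ and at $a$ read

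$$h\pi_X=(h-1-2j)\pi_X+\pi_a,\qquad Wh(\pi_a-\pi_X)+\pi_a/\ell=1 .$$

Hence $\pi_X=\pi_a/(1+2j)$, and

$$\pi_a=\frac{\ell(1+2j)}{1+2j(1+\beta)}=\frac{\ell}{1+\beta}\left(1+\frac{\beta}{1+2j(1+\beta)}\right).$$

Finally, $1+2j(1+\beta)=1+\alpha(1-\xi_j)=(1-\theta\xi_j)/(1-\theta)$. ∎

The output of a rule also depends on $j$ in a simple way.

**Lemma 3.2.** *For a positive rule with $k$ registers and any radius, there are nonnegative matrices $N_0,N_1$ and nonnegative vectors $c,g$, all independent of $j$, such that on $\mathcal B_j$*

$$y_a(t)-y_{a'}(t)=\sum_{s<t}c^{\top}(N_0+\xi_jN_1)^s g .$$

*The matrix $N_1$ has at most $k$ nonzero rows.*

*Proof.* Group the nodes into the class $X\cup X'$, the pairs $\{u,u'\}$ along the paths (including $\{a,a'\}$), the sink, and the leaf if present. The number of edges of a given weight from a node to a given class depends only on the class of that node, and not on $j$. By induction on $r$, the same is true of $r$-types. The coefficients of the rule therefore depend only on the classes involved.

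For $u$ in the first copy, let $z_u=x_u-x_{u'}$, and subtract the update of $u'$ from that of $u$. The contribution of the sink cancels, and the only remaining input is $B_a$ at node $a$.

Let $M_X$ be the coefficient of the edges within $X\cup X'$. For $u,v\in X$, an untwisted edge $uv$ contributes $M_Xz_v$ to the update of $z_u$, and a twisted edge $uv'$ contributes $-M_Xz_v$. By induction on $t$, all $u\in X$ have the same value $z_X$. These edges thus contribute $\xi_j(h-1)M_Xz_X$ in total. Every other term has a nonnegative coefficient that does not depend on $j$.

Stack $z_X$ and the values along the path into one vector $z$. Then $z(t+1)=(N_0+\xi_jN_1)z(t)+g$, where $N_1$ is supported on the $k$ rows of $z_X$. The output difference is $C_az_a$, which defines $c$. ∎

### 3.2 Rigidity of correct rules

**Proposition 3.3.** *Suppose that a positive rule with $k\le h-2$ registers is correct on $\mathcal B_0,\dots,\mathcal B_{h-1}$. Then on $\mathcal B_0$, where $p_a-p_{a'}=\ell$, we have for all $t\ge1$*

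$$y_a(t)-y_{a'}(t)\le \ell-\frac{\ell}{2}\,\theta^{\,t}.$$

*Proof.* Write $c^\top(N_0+\xi N_1)^sg=\sum_{i\le s}F_{s,i}\,\xi^i$, where $F_{s,i}\ge0$, and let $F_i=\sum_sF_{s,i}$. Correctness on $\mathcal B_0$ gives $\sum_iF_i=\ell$. The double series therefore converges absolutely for $|\xi|\le1$, to $F(\xi)=\sum_iF_i\xi^i$. By Lemmas 3.1 and 3.2,

$$F(\xi_j)=f(\xi_j)\qquad\text{for } j=0,\dots,h-1. \tag{1}$$

We next show that $F$ is a rational function of low degree. Let $N=N_0+N_1$. Keep a coordinate $e$ only if $(N^sg)_e>0$ for some $s$ and $(c^\top N^{s'})_e>0$ for some $s'$. Deleting the other coordinates does not change any $F_{s,i}$.

For any two remaining coordinates, the corresponding entry of $N^s$ is at most a constant times $c^\top N^{s+s_0}g$, for a fixed $s_0$. Hence $\sum_sN^s$ converges, and for $|\xi|\le1$

$$F(\xi)=c^\top(I-N_0-\xi N_1)^{-1}g .$$

At most $k$ rows of this matrix involve $\xi$, and they are affine in $\xi$. By Cramer's rule, $F$ is a ratio of two polynomials of degree at most $k$.

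The function $f$ is a ratio of two polynomials of degree at most one. After clearing denominators, (1) says that a polynomial of degree at most $k+1<h$ has $h$ distinct roots. Thus $F=f$ identically. Comparing Taylor coefficients gives

$$F_i=\frac{\ell\beta}{1+\beta}(1-\theta)\theta^i\qquad(i\ge1). \tag{2}$$

On $\mathcal B_0$, the output difference at time $t$ is

$$\sum_{s<t}\sum_{i\le s}F_{s,i}\;\le\;\sum_{i<t}F_i\;=\;\ell-\frac{\ell\beta}{1+\beta}\theta^t .$$

The claim follows because $\beta\ge1$. ∎

**Remark.** The number $F_i$ is the part of the answer carried by signals that cross exactly $i$ edges within $X$. Equation (2) says that it is the same for all correct positive rules with at most $h-2$ registers, and so equals its value for the simple random walk. A rule can move quickly along the path, but it cannot shorten its stay in the clique.

### 3.3 The worst-case relaxation time

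Plain Jacobi iteration can oscillate on bipartite networks. Adding a unit self-loop at each node removes the problem and gives the positive rule

$$y_u(t+1)=\frac{y_u(t)+\sum_{v\sim u}w_{uv}y_v(t)+b_u}{\mathrm{vol}(u)+1}. \tag{3}$$

**Theorem 3.4.** *Let $\mathcal N$ be the class of $n$-node networks with weights in $[1,W]$. The following hold as $n\to\infty$, uniformly in $W\ge1$.*

1. *Every positive rule that has at most $n/4$ registers and is correct on $\mathcal N$ has relaxation time at least $(1-o(1))Wn^3/54$ on some network in $\mathcal N$. The rule may have any radius and may depend on $n$ and $W$.*
2. *Rule (3) is correct on every network in $\mathcal N$, with relaxation time at most $(1+o(1))Wn^3/54$.*

*Proof.* For the first claim, let $h$ be an even integer within $1$ of $n/3$, and let $\ell=\lfloor(n-1)/2\rfloor-h$. For large $n$ we have $n/4\le h-2$, and all the $\mathcal B_j$ belong to $\mathcal N$. Proposition 3.3 gives

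$$\tau\ge\frac1{\ln(1+1/\alpha)}\ge\alpha=(1-o(1))\,W\left(\frac n3\right)^2\frac n6 .$$

For the second claim, let $d_u$ and $L_0$ be the degrees and the Laplacian of the underlying unweighted graph. For a vector $\varphi$, let $\bar\varphi$ be its degree-weighted mean. Aksoy, Chung, Tait and Tobin [1] proved that the normalized Laplacian of every connected simple $n$-node graph has spectral gap at least $(1-o(1))54/n^3$. Equivalently,

$$\sum_ud_u(\varphi_u-\bar\varphi)^2\le(1+o(1))\frac{n^3}{54}\,\varphi^\top L_0\varphi .$$

Cauchy–Schwarz along a path gives $(\varphi_u-\bar\varphi)^2\le(\max\varphi-\min\varphi)^2\le n\,\varphi^\top L_0\varphi$. Since $\mathrm{vol}(u)\le Wd_u$ and $L_0\preceq L$, we obtain

$$\sum_u(\mathrm{vol}(u)+1)(\varphi_u-\bar\varphi)^2\le\Big((1+o(1))\frac{Wn^3}{54}+n^2\Big)\varphi^\top L\varphi .$$

Each round of (3) multiplies the error by $I-(D+I)^{-1}L$, which is diagonalizable with real eigenvalues. The eigenvalue $1$ belongs to the constant vectors, which do not affect $\mathrm{err}$. By the last inequality, all other eigenvalues are at most $1-(1-o(1))54/(Wn^3)$. Since $L\preceq2D$, they are also at least $-1+2/(nW)$. ∎

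The lower bound is not only asymptotic in $t$. By Proposition 3.3, the rule misses more than a sixth of the voltage between $a$ and $a'$ during each of the first $\alpha$ rounds.

## 4 Token diffusion is nearly optimal on each network

We now drop the restriction on memory and allow port numbers. In exchange, the protocol must work on networks of every size. As in token diffusion, the sink is *passive*: it outputs $0$, sends nothing, and reveals only that it is the sink. In this section $\underline b$ may be any nonnegative vector, and $\underline p=\underline L^{-1}\underline b$.

The *unfolding* of a network at a node $u$ is the tree of non-backtracking walks that start at $u$ and avoid the sink. Each tree node inherits the following data from the endpoint of its walk: the injection, the port numbers and weights of the incident edges, and the edge to the sink if there is one.

**Definition 4.1.** A protocol is *anonymous* if, for some constant $r$, the output $y_u(t)$ is a function of $t$ and of the unfolding at $u$ up to depth $t+r$. It is *cautious* if $y_u(t)\le p_u$ for all $u$ and $t$, on every weighted network and for every $\underline b\ge0$.

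Anonymous protocols include all deterministic algorithms without identifiers or global knowledge, linear or not. Consider a positive rule with a passive sink that is correct on all weighted networks. Its outputs are nondecreasing in $t$, and by superposition they converge to $p$ for every $\underline b\ge0$. Such a rule is therefore cautious. The same argument applies with registers on the edges, or with infinitely many registers.

**Theorem 4.2.** *Let $q<1/2$, and consider a network in which $w_{uv}\le q\,\mathrm{vol}(u)$ for all non-sink nodes $u,v$. On this network, every cautious anonymous protocol has relaxation time*

$$\tau\ge(1-2q)\,\tau_0-\sqrt{2\tau_0}.$$

*Proof.* Fix a unit source, a non-sink node $u$ and a time $t$, and let $R=t+r+1$. Keep the unfolding at $u$ down to depth $R$. Redirect to the sink all edges that lead to depth $R+1$, merging parallel edges. This gives a finite network $\mathcal T$, with a unit injection at each copy of the source.

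The root of $\mathcal T$ and the node $u$ have the same unfolding up to depth $t+r$, so they produce the same output at time $t$. Since the protocol is cautious on $\mathcal T$, the output $y_u(t)$ is at most the potential of the root in $\mathcal T$.

Run the random walk $(X_j)$ from $u$ in the original network, absorbed at the sink. Let $H_j$ be the depth of its lift to the unfolding. The series in Fact 2.1, applied to $\mathcal T$, gives

$$y_u(t)\le\frac1{\mathrm{vol}(\text{source})}\sum_{j\ge0}\Pr\big[X_j=\text{source},\ \max_{i\le j}H_i\le R\big]. \tag{4}$$

After absorption, let $H_j$ increase by one at every step. A tree node has at most one edge towards the root, and the walk takes it with probability at most $q$. Hence $H_j$ stochastically dominates a sum of $j$ independent signs, each of mean $1-2q$.

Fix $0<\eta<1-2q$, and let $s=\lceil R/(1-2q-\eta)\rceil$. For $j\ge s$, Hoeffding's inequality gives $\Pr[H_j\le R]\le e^{-\eta^2j/2}$. The terms of (4) with $j<s$ sum to at most $p^{(s)}_u$. Therefore

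$$y_u(t)\le p_u^{(s)}+\frac{e^{-\eta^2s/2}}{\mathrm{vol}_{\min}\,(1-e^{-\eta^2/2})}. \tag{5}$$

The nonnegative matrix $\underline P^{\,s}$ has an entry of size at least $\underline\rho^{\,s}/n$. So for some source and some $u$,

$$p_u-p_u^{(s)}\ge\frac{e^{-s/\tau_0}}{n\,\mathrm{vol}_{\max}}.$$

If $\eta^2/2>1/\tau_0$, this quantity dominates the last term of (5) as $t\to\infty$. It follows that $\tau\ge(1-2q-\eta)\tau_0$. Let $\eta$ decrease to $\sqrt{2/\tau_0}$. If there is no admissible $\eta$, the claimed bound is at most zero. ∎

Inequality (5) compares the two processes at every node and every time. On an unweighted network of minimum degree $d\ge 3$, we may take $q=1/d$. The possible speed-up for large $\tau_0$ is then at most about $3$, and it tends to $1$ as $d$ grows.

## 5 Rules that subtract

### 5.1 Momentum tuned by volume

Jacobi's method is slow on the barbell because a node of large volume moves only a little in response to a small net current. In Algorithm 1, each node accumulates the net current in a velocity, of which it loses a fraction $1/(\mathrm{vol}(u)+1)$ per round. This is a linear rule with two registers.

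> **Algorithm 1.** Each node $u$ starts with $x_u=v_u=0$, and the sink keeps these values. In every round, each other node does the following.
>
> 1. Send $g_u=x_u+v_u$ to all neighbours.
> 2. Compute the net current $J_u=b_u+\sum_{u'\sim u}w_{uu'}(g_{u'}-g_u)$, with $g_{\rm sink}=0$.
> 3. Set $v_u\leftarrow\dfrac{\mathrm{vol}(u)\,v_u+J_u/2}{\mathrm{vol}(u)+1}$ and then $x_u\leftarrow x_u+v_u$. Output $x_u$.

We write $\|z\|_Q^2=z^\top Qz$, and let $\Lambda$ be the smallest eigenvalue of $\underline L$.

**Theorem 5.1.** *Suppose that the weights lie in $[1,W]$, and let*

$$T=\min\{4\,\mathrm{vol}_{\max},\ 16/\underline\lambda\}+2/\Lambda .$$

*Then Algorithm 1 satisfies*

$$\|\underline x(t)-\underline p\|_{\underline L}^2\le T\,(1+1/T)^{-t}\,\|\underline p\|_{\underline L}^2 .$$

*Its relaxation time is $O(T)$, and $T\le\min\{n^2+4nW,\ 18/\underline\lambda\}$. It sends $O(1)$ real numbers per edge per round.*

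*Proof.* All vectors are indexed by the non-sink nodes. Let $K=\underline L/2$ and $Q=\underline D-K=(\underline D+\underline A)/2$, so that $0\preceq Q\preceq\underline D$. Let $e=\underline x-\underline p$, and mark the values of the next round by $+$. The update is $(\underline D+I)v^+=\underline Dv-K(e+v)$ and $e^+=e+v^+$. It can be rewritten as

$$Q(v^+-v)+v^++Ke^+=0. \tag{6}$$

This is the implicit Euler scheme for a damped oscillator, and we use the usual Lyapunov function for such a system. Put

$$E=\tfrac12\|v\|_Q^2+\tfrac12\|e\|_K^2,\qquad G=e^\top Qv+\tfrac12\|e\|^2 .$$

Taking the inner product of (6) with $v^+$, and then with $e^+$, gives

$$E^+-E=-\|v^+\|^2-\tfrac12\|v^+\|_K^2-\tfrac12\|v^+-v\|_Q^2,$$

$$G^+-G=-\|e^+\|_K^2+(v^+)^\top Qv-\tfrac12\|v^+\|^2\le-\|e^+\|_K^2+\tfrac32\|v^+\|_Q^2+\tfrac12\|v^+-v\|_Q^2 .$$

Let $\eta=\max\{1/(4\,\mathrm{vol}_{\max}),\ \underline\lambda/16\}$. Then $\eta\le1/4$ and $T=1/\eta+2/\Lambda$. We also have $4\eta Q\preceq4\eta\underline D\preceq I+K/2$. Hence $\Phi=E+\eta G$ satisfies

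$$\Phi^+-\Phi\le-\eta\big(\|v^+\|_Q^2+\|e^+\|_K^2\big). \tag{7}$$

The same matrix inequality bounds the cross term:

$$\eta|e^\top Qv|\le\tfrac14\|v\|_Q^2+\eta^2\|e\|_Q^2\le\tfrac14\|v\|_Q^2+\tfrac\eta4\|e\|^2+\tfrac\eta8\|e\|_K^2 .$$

Together with $\|e\|^2\le(2/\Lambda)\|e\|_K^2$, this yields

$$\tfrac14\|e\|_K^2\le\Phi\le\eta T\big(\|v\|_Q^2+\|e\|_K^2\big). \tag{8}$$

By (7) and (8), $\Phi^+\le\Phi/(1+1/T)$. Initially $v=0$ and $e=-\underline p$, so (8) and $4\eta\le1$ give the error bound.

It remains to bound $T$. The diagonal entries of $\underline L^{-1}$ are the effective resistances to the sink, and each is at most the corresponding graph distance. Thus $1/\Lambda\le\operatorname{tr}\underline L^{-1}\le n^2/2$. Finally, $\mathrm{vol}_{\max}\le nW$, and $\Lambda\ge\underline\lambda$ because all volumes are at least $1$. ∎

The bound $T\le18/\underline\lambda$ shows that, for weights at least $1$, Algorithm 1 also retains the convergence rate $\underline\lambda$ of token diffusion up to a constant factor.

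### 5.2 A matching lower bound

**Theorem 5.2.** *Fix a linear rule with finitely many registers, finite radius and coefficients of any sign, and suppose that it is correct on all unweighted networks. There is a constant $c>0$ such that, for every large $n$, the rule has relaxation time at least $cn^2$ on some unweighted $n$-node network.*

*Proof.* Let $r$ be the radius. Take the prism on $\mathbb Z_{2\ell}\times\{0,1\}$, which consists of two cycles joined by rungs, and delete the rung at position $0$. Attach its two endpoints to one end of a ladder with $r+1$ rungs. Join both nodes at the other end of the ladder to the sink. Add at most three leaves to the sink, so that there are $n$ nodes.

All prism and ladder nodes have degree $3$, and all prism nodes are at distance more than $r$ from the sink. The prism nodes therefore have the same $r$-type, and use coefficients $S,M,B,C$ that do not depend on $\ell$.

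Let $\varphi(i,0)=\varphi(i,1)=\sin(\pi i/\ell)$ on the prism, and let $\varphi=0$ elsewhere. Then

$$A\varphi=\mu_\ell\varphi,\qquad L\varphi=(3-\mu_\ell)\varphi,\qquad \mu_\ell=1+2\cos(\pi/\ell).$$

The entries of $\varphi$ sum to zero, so $\varphi$ is a linear combination of source–sink inputs. With input $b=\varphi$, induction on $t$ shows that each $x_u(t)$ equals $\varphi(u)$ times a common vector, and that

$$y_u(t)=\varphi(u)\sum_{s<t}a_s(\mu_\ell),\qquad a_s(\mu)=C(S+\mu M)^sB .$$

By linearity, $\sum_{s<t}a_s(\mu_\ell)$ differs from $1/(3-\mu_\ell)$ by $O(\mathrm{err}(t))$, with a constant that depends on $\ell$. Consequently,

$$\sum_sa_s(\mu_\ell)=\frac1{3-\mu_\ell},\qquad \limsup_s|a_s(\mu_\ell)|^{1/s}\le e^{-1/\tau}. \tag{9}$$

The generating function $\sum_sa_s(\mu)z^s=C(I-z(S+\mu M))^{-1}B$ is rational. Write it as $U(z,\mu)/V(z,\mu)$, with $U$ and $V$ coprime polynomials. Since $V$ divides $\det(I-z(S+\mu M))$, we may assume that $V(0,\mu)=1$. Coprime polynomials in two variables have finitely many common zeros. So for all large $\ell$, every zero of $V(\cdot,\mu_\ell)$ is a pole of the generating function.

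Abel's theorem and (9) give $V(1,\mu_\ell)=(3-\mu_\ell)\,U(1,\mu_\ell)$. Letting $\ell\to\infty$ shows that $V(1,3)=0$.

Choose a circle of radius less than $1$ around $z=1$, with no other zero of $V(\cdot,3)$ on or inside it. For $\mu$ near $3$, the circle encloses a constant number of zeros $z_i(\mu)$ of $V(\cdot,\mu)$, and this number is at least one. The function

$$\sum_i\log z_i(\mu)=\frac1{2\pi\mathrm i}\oint\log z\;\frac{\partial_zV(z,\mu)}{V(z,\mu)}\,dz$$

is analytic in $\mu$ and vanishes at $\mu=3$. Hence, for a constant $c'>0$, some zero satisfies $\ln|z_i(\mu)|\le c'|3-\mu|$.

For large $\ell$, the series $\sum_sa_s(\mu_\ell)z^s$ therefore has radius of convergence at most $e^{c'(3-\mu_\ell)}$. By (9),

$$1/\tau\le c'(3-\mu_\ell)\le c'\pi^2/\ell^2 .$$

Since $\ell=n/4-O(1)$, the theorem follows. ∎

**Remark.** Replace the denominator in Algorithm 1 by $\mathrm{vol}(u)+\gamma$, with $0<\gamma\le1$. This is equivalent to dividing the weights and the input by $\gamma$, so on unweighted networks $T\le\gamma n^2+4n/\gamma$. The constant in Theorem 5.2 must therefore depend on the rule. Moreover, nodes that know $n$ can choose $\gamma=n^{-1/2}$ and reach $O(n^{3/2})$. Knowing the size thus helps rules that subtract, whereas by Theorem 3.4 it does not help positive rules with at most $n/4$ registers in the worst case.

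## 6 Beyond exact linear rules: An outlook

On unweighted networks of unknown size, the best worst-case relaxation time of a linear rule with finitely many registers is $\Theta(n^3)$ without subtraction and $\Theta(n^2)$ with it. The dynamics of [4] are essentially optimal in the first class, and a single velocity register reaches the optimal order in the second.

Three questions remain open. First, Theorem 3.4 uses exact convergence, and we do not know the best time for a positive rule that knows $n$ and may have a small bias. Second, we do not know whether port numbers, or many more than $n$ registers, help a positive rule that knows $n$. Third, we have not determined the optimal dependence on $W$ for rules that subtract.

## References

[1] S. G. Aksoy, F. Chung, M. Tait, J. Tobin. The maximum relaxation time of a random walk. *Adv. Appl. Math.* 101, 2018.

[2] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

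[3] Y. Arjevani, O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

[4] L. Becchetti, V. Bonifaci, E. Natale. Pooling or sampling: Collective dynamics for electrical flow estimation. *AAMAS*, 2018. arXiv:1804.06127.

[5] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[6] F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.

[7] P. Diaconis, S. Holmes, R. M. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.* 10, 2000.

[8] S. Forster, G. Goranci, Y. P. Liu, R. Peng, X. Sun, M. Ye. Minor sparsifiers and the distributed Laplacian paradigm. *FOCS*, 2021.

[9] I. A. Gillani, A. Bagchi. A distributed Laplacian solver and its applications to electrical flow and random spanning tree computation. arXiv:1905.04989.

[10] S. Muthukrishnan, B. Ghosh, M. H. Schultz. First- and second-order diffusive methods for rapid, coarse, distributed load balancing. *Theory Comput. Syst.* 31, 1998.

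[11] D. M. Malioutov, J. K. Johnson, A. S. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR* 7, 2006.

[12] Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* 27, 1983.

[13] Y. Nonaka, H. Ono, K. Sadakane, M. Yamashita. The hitting and cover times of Metropolis walks. *Theoret. Comput. Sci.* 411, 2010.

[14] A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM J. Control Optim.* 55, 2017.

[15] A. Olshevsky, J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Trans. Automat. Control* 56, 2011.

[16] P. Rebeschini, S. Tatikonda. A new approach to Laplacian solvers and flow problems. *JMLR* 20, 2019.

[17] R. S. Varga. *Matrix Iterative Analysis*, 2nd edition. Springer, 2000.

[18] Y. Weiss, W. T. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Comput.* 13, 2001.
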